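# Stability of long-range entangled phases in finite local-depth circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite local-depth circuits (FLDC), in which each qubit meets a bounded number of gates, avoid barren plateaus and can generate long-range entanglement. Their value as variational ansatzes depends on which phases they reach and on whether their gates must be fine-tuned. The standard two-dimensional constructions lose topological order under arbitrarily small changes of the gates, and several no-go theorems restrict chiral order. In this Letter, we prove that every gapped liquid phase of qubits in two or more dimensions fills a ball in the parameter space of a nearest-neighbor FLDC. The radius of the ball depends only on the dimension. Everywhere in the ball, the full output is exactly the target ground state, with product ancillas, evolved by a quasi-local unitary. The result covers string-net phases and the chiral spin liquids of Kitaev's sixteenfold way. We also prove that the gradient variance on this ball is bounded below independently of the system size, so that topological order and the absence of barren plateaus hold on the same set of parameters.

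*Introduction.—* Topologically ordered ground states are natural targets for the variational quantum eigensolver (VQE), which lowers the energy of a parametrized circuit by classical optimization. Preparing them with local gates takes a depth proportional to the diameter of the system [1], while generic deep circuits have exponentially small gradients, known as barren plateaus [2]. Zhang, Liu, and Zhang [3] removed this conflict. They showed that the gradient is controlled by the local depth, the number of gates acting on one qubit, and they proposed finite local-depth circuits (FLDC) as ansatzes for long-range entangled (LRE) states.

Two questions decide how far this proposal reaches. The first, left open in Ref. [3], is which physical states FLDCs generate. String-net states, some fracton states, and commuting models with a strong form of local topological order are covered [4–6]. For chiral phases the question was raised in Refs. [5,7], and the theorems available point to a negative answer [7–9]. The second question is whether an LRE phase occupies a region of parameters that stays open as the system grows, since an optimizer never sets its gates exactly. The usual two-dimensional tensor networks for topological order are unstable, because generic small changes of the tensors condense anyons [10,11]. Stability has been found in three dimensions [12]. Local observables in entanglement renormalization are known to resist noise [13], and noise-resilient sequential circuits have been studied recently [14]. To our knowledge, no earlier result places the full output of a two-dimensional FLDC in a topological phase for all small changes of its gates.

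In this Letter, we answer both questions for gapped liquids, the states that can be grown to larger sizes by adding product states and deforming the Hamiltonian [15,16]. Each such phase contains the outputs of a whole ball of FLDC parameters, and the radius of the ball does not shrink with the system size. The statement is an exact identity between pure states. Its main ingredient is a response formula: changing one gate deep inside the circuit acts on the output as a quasi-local Hermitian operator, although the causal cone of that gate can be as large as the system.

*Basic setup.—* We work on the torus $(\mathbb Z/L)^d$, with $d\ge2$, $L$ a power of two, and a bounded number of qubits per site. A circuit $\mathbf U=\prod_j B_j$ consists of one- and two-qubit blocks, each acting on one site or on two neighboring sites. It is applied to $|\mathbf 0\rangle$ and contains no measurements or resets. It is an FLDC if its maximum local depth $\chi$ is bounded independently of $L$ [3].

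A *quasi-local evolution* is generated in unit time by interactions whose terms of radius $r$ decay as $e^{-r^\alpha}$ for some $\alpha>0$. Its *strength* is the corresponding weighted norm per site. Two states are in the same phase if, after adding ancillas in $|0\rangle$, they differ by such an evolution with strength bounded independently of $L$ [17].

A *gapped liquid* is a family of ground states $\psi_L$ in which $\psi_{2L}$ is obtained from $\psi_L$ and fresh qubits by a bounded number of moves. A move is a layer of local gates, or quasi-adiabatic evolution along a linear path of finite-range Hamiltonians. Quantum doubles [18], string-net models [19], and the sixteenfold-way spin liquids [20] are examples. So is everything connected to them by piecewise linear gapped paths.

The toric code shows why stability is an issue. Its standard circuit [21] visits the plaquettes $p$ in turn, rotates a fresh edge to $\cos\theta|0\rangle+\sin\theta|1\rangle$, and applies three CNOT gates. On an open patch the output is
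$$\prod_p\Big(\cos\theta+\sin\theta\prod_{e\in p}X_e\Big)|\mathbf 0\rangle .\tag{1}$$
This is the toric code at $\theta=\pi/4$. A $Z$ string that creates anyons on two plaquettes has expectation value $\cos^2 2\theta$, whatever their separation. The anyons therefore condense as soon as $\theta$ moves away from $\pi/4$.

*Stability theorem.—* We state the main result informally here. The precise statement and proof are in the Supplemental Material.

**Theorem 1 (informal version).** *There is $\epsilon_0>0$, depending only on $d$, with the following property. For every gapped liquid $\psi_L$ and every $\delta>0$, there is an FLDC with $\chi=\mathrm{polylog}(1/\delta)$ and reference blocks $B_j^*$ such that any blocks with $\|B_j-B_j^*\|\le\epsilon\le\epsilon_0$ give*
$$\mathbf U|\mathbf 0\rangle=W\big(|\psi_L\rangle\otimes|\mathbf 0\rangle\big).\tag{2}$$
*Here $W$ is a quasi-local evolution of strength at most $\delta+C_\delta\,\epsilon$. No constant depends on $L$.*

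The perturbations may differ from block to block and may be chosen adversarially. Let $H$ be the Hamiltonian of $\psi_L$ plus a term $|1\rangle\langle1|$ for each ancilla. The output is then an exact ground state of the quasi-local Hamiltonian $WHW^\dagger$, which is joined to $H$ by a path of constant spectrum. Its local expectation values are within $O(\delta+C_\delta\epsilon)$ of the target values.

The circuit grows the state from coarse to fine scales by a fixed factor $b$ per layer. An error in layer $k$ spreads over a distance of order $b^k$, so coarse layers need more protection. We encode layer $k$ in $k$ levels of a concatenated code [22] and compile it with an accuracy that increases with $k$. Both measures multiply the cost by a constant per level. In $d\ge2$, each level also provides $b$ times more room for wires, so the total cost per site converges when $b$ is large. This geometric series is the one that embeds entanglement renormalization into projected entangled pair states (PEPS) [23]. Hierarchical protection goes back to classical automata [24], and layouts of constant density also appear in local decoders [25].

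A threshold theorem alone does not give Eq. (2). It describes the decoded data after the syndromes have been discarded, whereas a variational state includes every qubit and contains errors at finite density. We instead follow the generator of a gate perturbation forward through the circuit. At each level of the code, most of it is absorbed by nearby syndrome qubits. A remainder of much smaller norm passes to the next level. The absorbed parts add up to the generator of $W$.

*Gradients inside the phase.—* The bound of Ref. [3] applies to our circuits when the blocks are drawn from 2-designs. That ensemble need not produce LRE states. The next theorem concerns an ensemble in which every sample lies in the target phase. We follow each reference block by one rotation $e^{-i\theta_\sigma\sigma}$ for each Pauli string $\sigma\ne I$ on its qubits, and draw all angles independently and uniformly from $[-\epsilon,\epsilon]$. The cost function is $\mathcal C(\boldsymbol\theta)=\langle H\rangle$.

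**Theorem 2.** *Suppose $H$ has a gap $\Delta$ above a space of locally indistinguishable ground states. Fix $\delta$, and then $\epsilon$, sufficiently small. For all large $L$, every block, and every qubit of that block, the three rotations on that qubit satisfy*
$$\sum_{\sigma=X,Y,Z}\operatorname{Var}[\partial_\sigma\mathcal C]\ \ge\ c\,\Delta^2\epsilon^4\tag{3}$$
*with an absolute constant $c>0$.*

*Proof.* The details are in the Supplemental Material. Shifting an angle by $\pi/2$ inserts a Pauli operator. For one of the three choices, the new state has overlap bounded away from one with the old state. By the response formula the change is quasi-local, so it costs an energy of order $\Delta$. The cost is a sinusoid in each angle, and this bounds its amplitude from below. $\square$

*Chiral topological order.—* Chu, Zhu, and Gorshkov [20] gave renormalization steps for qubit models realizing Kitaev's sixteenfold way, including non-Abelian Ising order. Each step combines local gates with the bosonized quasi-adiabatic evolution of $p+ip$ superconductors. A gapped path of finite-range quadratic Hamiltonians can be made piecewise linear, and its bosonization has finite range and preserves the flux-free sector. These models are therefore gapped liquids in our sense.

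By Theorem 1, each of these chiral phases contains states prepared exactly by strictly local gates, with a bounded number of gates per qubit. This answers the question of Refs. [5,7] for circuits with position-dependent gates. Since a local FLDC generates a PEPS [3], these phases also contain exact PEPS of size-independent bond dimension. See Ref. [26] for other recent work on PEPS for chiral states.

There is no conflict with the no-go theorems. Those of Refs. [7,8] assume either translation-invariant free fermions or a row-by-row circuit on a cylinder. That of Ref. [9] concerns Gaussian renormalization with a bounded number of modes per coarse site. Our circuit is hierarchical, and its resources per coarse site grow with the level.

*Discussion.—* We have shown that FLDCs reach every gapped liquid phase without fine-tuning, and that their gradients do not vanish there. The proof also tolerates weak incoherent gate noise, in which case Eq. (2) holds for a purification of the output. Idle qubits are assumed noiseless.

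The result has several limits. The constants come from concatenated fault tolerance and are far from practical. The architecture depends on the target and uses ancillas. We do not know whether a translation-invariant circuit, or the plaquette layout used in the numerics of Ref. [3], can be stable. Finally, a random initialization falls in our ball with exponentially small probability, and we do not prove that an optimizer will find the ball from outside.

---

# Supplemental Material

We first give the definitions and state the published results that we use. We then construct the circuit, analyze its response to perturbations, and prove the two theorems.

## I. Preliminaries

The positive constants $C,c$ may change from line to line. They never depend on $L$, on the level, or on the accuracy parameter $w$ introduced below. Linear maps on operators are measured in the diamond norm.

**Definition S1.** Fix $\alpha\in(0,1]$. A quasi-local evolution is the unitary generated over $0\le\tau\le1$ by $\sum_{x,r}\Phi_{x,r}(\tau)$. Each $\Phi_{x,r}$ is Hermitian, measurable in $\tau$, and supported in the ball of radius $r$ about the site $x$. The strength of the evolution is
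$$\sup_{x,\tau}\sum_r e^{r^\alpha}\|\Phi_{x,r}(\tau)\|.$$

By rescaling time, a product of such evolutions has strength at most the sum of their strengths.

An operator has *$\alpha$-tails* around $x$ if it is a sum over $r$ of operators of norm at most $Ce^{-cr^\alpha}$, supported within distance $r$ of $x$. We use the Lieb–Robinson bounds in the following form [27]. If the terms of a generator have $\alpha$-tails, then unit-time evolution preserves $\alpha$-tails around $x$, with new constants. Deleting terms centered farther than $r$ from $x$ changes the evolved operator by at most $Ce^{-cr^\alpha}$. If $W$ has strength $s\le1$, the tails of $WOW^\dagger-O$ carry an extra factor $s$.

**Definition S2.** A *move* is one of the following unitaries.

- (a) A layer of disjoint gates of bounded range.
- (b) The evolution over $0\le\tau\le1$ generated by $\sum_xK_x(\tau)$, where
$$K_x(\tau)=\int dt\,f(t)\,e^{itH(\tau)}v_x\,e^{-itH(\tau)},\qquad H(\tau)=\sum_x(h_x+\tau v_x).\tag{S1}$$
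Here $h_x,v_x$ are Hermitian with bounded norm and range, and $f$ is real with $|f(t)|\le Ce^{-c\sqrt{|t|}}$.

A *liquid* is a family $\psi_L$, for $L=L_0,2L_0,\dots$, with a fixed number of qubits per site and the following property. The state $\psi_{2L}$ is obtained by a bounded number of moves from $\psi_L$ on the even sublattice and $|0\rangle$ elsewhere. All bounds are uniform in $L$.

With the filter $f$ of Ref. [17], move (b) transports the ground space along any gapped linear path. It suffices that the gap is open within a conserved sector. The proof of Theorem 1 uses only Definition S2 and never uses the gap.

**Definition S3.** A *gate circuit* is an acyclic network of gates joined by one-qubit wires. A wire that enters no gate is an *output*. A *layout* assigns gates to sites so that each wire joins equal or neighboring sites. Its *load* is the largest number of gates at a site.

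We use three further results.

**Fact 1 (continuity of dilations [28]).** Let the isometries $Y_1,Y_2$ have the same environment and dilate channels at distance at most $\eta$. Then there is a contraction $\Gamma$ on the environment with
$$\|\Gamma Y_1-Y_2\|\le\sqrt\eta,\qquad\|\Gamma^\dagger Y_2-Y_1\|\le\sqrt\eta.$$

Indeed, Ref. [28] gives dilations $Y_1',Y_2'$ at distance at most $\sqrt\eta$. By uniqueness of dilations, $Y_i'=J_iY_i$ and $Y_i=J_i^\dagger Y_i'$ for partial isometries $J_i$. Take $\Gamma=J_2^\dagger J_1$.

**Fact 2 (Hamiltonian simulation [29]).** Let $K(\tau)$ have a block encoding with normalization $\lambda$, controlled on a binary register holding $\tau$. Its unit-time evolution can be implemented to error $\zeta$, with ancillas returned to $|0\rangle$ up to that error. The gate count is polynomial in $\lambda$, the size of the block encoding, and $\log[(2+\max\|\dot K\|)/\zeta]$.

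**Fact 3 (fault-tolerant procedures without measurement [22]).** There is a finite universal set $\mathcal G$ consisting of the preparation of $|0\rangle$ and of finite-order unitaries on at most three qubits, including the identity. There is a CSS code with encoding channel $\mathcal J$. There are circuits $\mathrm{EC}$ and $\mathrm{Ga}_G$, for $G\in\mathcal G$, built from $\mathcal G$, with the following properties when their garbage outputs are traced out.

- (F1) On arbitrary input, $\mathrm{EC}$ implements $\mathcal J\mathcal R$ for a channel $\mathcal R$ with $\mathcal R\mathcal J=\mathrm{id}$. Also $\mathrm{Ga}_G\mathcal J=\mathcal JG$.
- (F2) Let $P$ be $\mathrm{EC}$, or $\mathrm{Ga}_G$ preceded by $\mathrm{EC}$ on each input. Inserting a Pauli operator on one input qubit, or on the outputs of one gate, does not change $\mathcal RP\mathcal J$.

Here and below, $\mathcal J$ and $\mathcal R$ act on every code block present. We count preparation as a one-qubit gate.

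We need two consequences of Fact 3. By (F2), the dilation of $\mathcal RP\mathcal J$ with a Pauli insertion is the ideal isometry tensored with a vector. By linearity, inserting any linear map on operators at the same place gives a scalar multiple of the ideal channel. If the inserted map has traceless range, taking the trace shows that the scalar is zero. We call such a map a *traceless fault*. Thus
$$\mathcal R\,P_{\text{one traceless fault}}\,\mathcal J=0.\tag{S2}$$

Second, on encoded inputs the garbage of a faultless procedure is in a fixed pure state. That state can be prepared by running the procedure on encoded zeros and then undoing the encoding and the gate. We append the inverse of this preparation, so that *all garbage is returned to $|0\rangle$* on encoded inputs. The added gates touch only garbage, so (F1) and (F2) persist.

We also insert an identity gate on each output of every multi-qubit gate. Then no wire joins two multi-qubit gates.

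## II. Theorems and Proofs

We begin by compiling one renormalization layer. Call an evolution *$w$-small* if its generator obeys $\|\Phi_{x,r}\|\le Ce^{-c\sqrt{w+r}}$. Up to a change of constants, this property is preserved by inverses and by products of boundedly many factors. It is also preserved when the generator is conjugated by a layer of disjoint unitaries of diameter $O(w)$.

**Lemma S1.** *Let $S$ be a product of boundedly many moves. There is an integer $p\ge1$ such that the following holds for every sufficiently large power of two $w$. There is a circuit $U$ over $\mathcal G$, of load at most $Cw^p$ and with causal cones of radius at most $Cw$, and there is a $w$-small evolution $W$, such that*
$$U(\phi\otimes|\mathbf 0\rangle)=W(S\phi\otimes|\mathbf 0\rangle)\quad\text{for all }\phi.$$

**Proof.** We use a block decomposition in the spirit of Ref. [30] and keep the error as a generator.

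Consider a move of type (b). Each $K_x$ has $\tfrac12$-tails. Define $\tilde K_x$ by restricting $H(\tau)$ in Eq. (S1) to the ball of radius $w/10$ about $x$, and restricting the integral to $|t|\le w$. Then $\|K_x-\tilde K_x\|\le Ce^{-c\sqrt w}$. For a set $A$ of sites, let $Y_A(\tau)$ and $\tilde Y_A(\tau)$ be generated by $\sum_{x\in A}K_x$ and $\sum_{x\in A}\tilde K_x$.

Cut the torus into cells of side $w$, and give them $2^d$ colors according to the parities of their coordinates. If $L\le w$, use a single cell. Let $A_i$ be the union of the cells of color at most $i$. The move equals $F_1\cdots F_{2^d}$, where $F_i=Y_{A_{i-1}}^\dagger Y_{A_i}$. The factor $F_i$ is generated by the terms $Y_{A_{i-1}}^\dagger K_xY_{A_{i-1}}$ with $x$ of color $i$.

For a cell $a$ of color $i$, let $N$ be the part of $A_{i-1}$ within distance $w/5$ of $a$. Put $\tilde F_a=\tilde Y_N^\dagger\tilde Y_{N\cup a}$. Cells of the same color give unitaries with disjoint supports, and we call their product $\tilde F_i$. It is generated by the terms $\tilde Y_N^\dagger\tilde K_x\tilde Y_N$.

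By the Lieb–Robinson bounds, corresponding terms of $F_i$ and $\tilde F_i$ differ by at most $Ce^{-c\sqrt w}$. The term of $F_i$ has $\tfrac12$-tails, and the term of $\tilde F_i$ has radius $O(w)$. The generator of $\tilde F_i^\dagger F_i$ is the sum of these differences, conjugated by $\tilde F_i(\tau)$. Hence $\tilde F_i^\dagger F_i$ is $w$-small.

Next we implement $\tilde F_a$. The restricted Hamiltonian in $\tilde K_x$ has norm at most $\lambda=O(w^d)$. Split $[-w,w]$ into intervals of length at most $1/\lambda$. On each interval, interpolate $e^{itH}v_xe^{-itH}$ at $O(w)$ Chebyshev nodes. Its $n$th derivative is $O((2\lambda)^n)$, so the error can be made at most $e^{-2w}$.

This writes $\tilde K_x(\tau)$ as a combination of $\mathrm{poly}(w)$ unitaries $e^{itH(\tau)}\sigma e^{-itH(\tau)}$, with $\sigma$ a Pauli string and total weight $\mathrm{poly}(w)$. Fact 2 implements each unitary, controlled on $\tau$. Their linear combination is a block encoding of the generator. A second use of Fact 2, followed by the Solovay–Kitaev theorem, implements $\tilde F_a$ to error $Ce^{-w}$ with $\mathrm{poly}(w)$ gates from $\mathcal G$. For the gates in a move of type (a), the Solovay–Kitaev theorem alone suffices.

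Two isometries at distance $\zeta$ differ by a unitary $e^{-i\Phi}$ on their output space with $\|\Phi\|\le C\zeta$. The implementation errors of one color therefore also form a $w$-small evolution. We move all $w$-small factors to the left through the boundedly many layers of cell unitaries, and obtain $W$.

Finally, we place each cell circuit at one site of its cell, and carry its inputs and outputs by chains of identity gates. This gives the bounds on the load and the cones. $\blacksquare$

**The circuit.** Let $b$ be a power of two, to be fixed in Lemma S2. Let $\Lambda_k$ be the torus of side $L/b^k$ for $0\le k\le K$, where $K$ is the largest integer with $L/b^K\ge L_0$. Write $\psi^{(k)}$ for the state of the liquid on $\Lambda_k$.

Boundedly many moves on $\Lambda_k$ produce $\psi^{(k)}$ from $\psi^{(k+1)}$ placed on the sites $bx$. The top state $\psi^{(K)}$ has bounded size, so one move produces it from $|\mathbf 0\rangle$. Let $U_k$ be the circuit of Lemma S1 for the step producing $\psi^{(k)}$, with accuracy parameter
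$$w_k=w\,2^{\lfloor k/p\rfloor}.$$

Set $\mathsf C_K=U_K$. Given $\mathsf C_{k+1}$, we build $\mathsf C_k$ in three stages.

1. Replace each gate $h$ by a *gadget* made of three kinds of pieces. The piece $\mathrm{In}_e$ is an EC on the input wire $e$. The piece $\mathrm{Mid}_h$ is a further EC on every input, then $\mathrm{Ga}_h$, then a nonempty chain of identity gates on every outgoing code qubit. The piece $\mathrm{Out}_e$ is an EC on the outgoing wire $e$.
2. Decode the block of every output of $\mathsf C_{k+1}$ with the inverse encoding circuit.
3. Carry the decoded data qubits to the sites $bx$, and apply $U_k$ to them.

A gate of $\mathsf C_k$ is *exposed* if it belongs to stage 2, to stage 3, or to a piece $\mathrm{Out}_e$ with $e$ an output of $\mathsf C_{k+1}$. All gates of $\mathsf C_K$ are exposed. Every successor of an exposed gate is exposed.

The reference FLDC $\mathbf U^*$ realizes $\mathsf C_0$ as follows. Each gate first swaps any input arriving from a neighboring site into a fresh qubit at its own site. It is then carried out there by boundedly many one- and two-qubit blocks.

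We now allow arbitrary blocks in place of the reference blocks. Each gate $g$ of $\mathsf C_m$ defines an isometry
$$V_g:\ (\text{input bundles})\ \to\ (\text{output bundles})\otimes\mathsf E_g .$$
For $m=0$, the *bundle* of a wire is its qubit, and the *environment* $\mathsf E_g$ consists of the qubits vacated by swaps. The bundle of a wire of $\mathsf C_{m+1}$ is the union of the bundles of its code qubits. For a gate $h$ of $\mathsf C_{m+1}$, the isometry $V_h$ is the composition of the $V_g$ in its gadget. Its environment $\mathsf E_h$ collects their environments and the bundles of the gadget's garbage wires. We write $T_g$ for the channel obtained from $V_g$ by tracing out $\mathsf E_g$.

**Lemma S2.** *For a suitable $b$ depending only on $d$, the circuits $\mathsf C_k$ have layouts on $\Lambda_k$ with the following properties.*

*(i) The size of a gadget is bounded in terms of $d$ alone. The load of $\mathsf C_0$ is at most $Cw^p$.*

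*(ii) Let $g$ be a gate of $\mathsf C_m$ at the site $x$. The physical forward cone of $\mathsf E_g$ lies within distance $Cb^mw_m$ of $b^mx$. The same holds for the bundle of any wire leaving $g$ that is an output of $\mathsf C_m$ or enters an exposed gate.*

**Proof.** Let $\mu_k$ be the load of $\mathsf C_k$. Number the gates of $\mathsf C_{k+1}$ at the site $x$ consecutively. Give a gate whose number is $i$ modulo $b$ the position $bx+i(1,\dots,1)$ in $\Lambda_k$, where $0\le i<b$. Its gadget sits at this position, except for the identity chains and the Out pieces.

The chains carry each outgoing block to the position of the next gate, changing one coordinate at a time, and the Out piece sits there. For an output wire, the Out piece and the decoder stay in place. Each chain has length at most $(d+1)b$.

Because $d\ge2$, every site on a chain has a coordinate congruent modulo $b$ to the number of one of its two end gates. A given site is therefore used by $O(\mu_{k+1}/b+1)$ gadgets. Hence
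$$\mu_k\le Cw^p2^k+c_0(\mu_{k+1}/b+1),$$
where $c_0$ depends only on $d$ and the fixed procedures of Fact 3. Choose $b\ge4c_0$. Then
$$\mu_0\le\sum_k4^{-k}(Cw^p2^k+c_0)\le Cw^p,$$
which proves (i).

A wire of the kind named in (ii) has a forward cone of radius at most $Cw_m$ in $\mathsf C_m$. On passing from $\mathsf C_j$ to $\mathsf C_{j-1}$, a cone is replaced by the gadgets of its gates and by the exposed gates that follow them. A radius $r$ thus becomes at most $b(r+C)+Cw_{j-1}$. The final radius is at most $C\sum_{j\le m}b^jw_j\le Cb^mw_m$.

Each qubit of $\mathsf E_g$ lies within distance $Cb^m$ of $b^mx$. Either it is never touched again, or it belongs to the bundle of an output of some $\mathsf C_j$ with $j<m$. The same bound follows. $\blacksquare$

By (i), both the local depth of $\mathbf U^*$ and its number of qubits per site are $O(w^p)$. From now on we fix
$$\alpha=\frac1{4(1+p\log_2b)}.$$

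**Lemma S3.** *We have $\mathbf U^*|\mathbf 0\rangle=W_*(\psi_L\otimes|\mathbf 0\rangle)$, where $W_*$ has strength at most $Ce^{-c\sqrt w}$.*

**Proof.** At the reference point, all gadgets and decoders return their garbage to $|0\rangle$. The output is therefore $U_0U_1\cdots U_K|\mathbf 0\rangle$, tensored with zeros. A qubit of $U_k$ at the site $x$ that no later layer uses ends within distance $Cb^k$ of $b^kx$.

Let $\Psi_k=U_0\cdots U_{k-1}(\psi^{(k)}\otimes|\mathbf 0\rangle)$, and let $\Psi_{K+1}$ be the output. By Lemma S1, $\Psi_{k+1}=\tilde W_k\Psi_k$, where $\tilde W_k$ is a $w_k$-small evolution conjugated by $U_0\cdots U_{k-1}$. A term of radius $r$ keeps its norm under this conjugation. Since $2^{k/p}\le w_k$, its physical radius is at most
$$Cb^k(r+w_k)\le C(r+w_k)^{1+p\log_2b}.$$
The strength of $\tilde W_k$ is thus at most
$$\sum_rC\exp\!\big[C(r+w_k)^{1/4}-c(r+w_k)^{1/2}\big]\le Ce^{-c\sqrt{w_k}}.$$
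Summing over $k$ proves the lemma. $\blacksquare$

We turn to perturbed gates. The next lemma is a form of level reduction [31]. It shows that a high-level gate performs the right logical operation and also forgets everything else about its input. A bar denotes the ideal channel of a gate or subcircuit, with garbage traced out. The constants in Lemmas S4 and S5 depend only on the gadget size, and hence only on $d$.

**Lemma S4.** *There is a constant $c_1$ with the following property. Suppose $\|T_g-\bar g\|\le\eta_0\le1/c_1$ for all $g\in\mathsf C_0$, and set $\eta_{m+1}=c_1\eta_m^2$. Then each wire $e$ of $\mathsf C_m$ has a channel $\mathcal E_e$ from a qubit to its bundle, and a channel $\mathcal D_e$ in the reverse direction, such that*
$$\|T_g-\mathcal E\,\bar g\,\mathcal D\|\le\eta_m,\qquad\|\mathcal D_e\mathcal E_e-\mathrm{id}\|\le\eta_m.\tag{S3}$$
*The first bound holds for all gates, and the second for all wires that are not outputs. Symbols without subscripts denote tensor products over the adjacent wires.*

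**Proof.** For $m=0$, take identity channels. Assume Eq. (S3) at level $m$ and write $\eta=\eta_m$. For a subcircuit $P$ of bounded size, let $T_P$ be its actual channel with garbage traced out. Replacing its gates one at a time gives
$$T_P=\mathcal E\bar P\mathcal D+O(\eta).\tag{S4}$$

Now let $P$ be $\mathrm{Mid}_h$ or $\mathrm{In}_e\mathrm{Out}_e$. We claim that
$$\mathcal R\mathcal D\,T_P\,\mathcal E\mathcal J=\mathcal R\bar P\mathcal J+O(\eta^2),\tag{S5}$$
and that the same holds with $\mathcal E\bar P\mathcal D$ in place of $T_P$.

To see this, write $T_g=\mathcal E\bar g\mathcal D+\Delta_g$ and expand. In each term, write every adjacent product $\mathcal D_e\mathcal E_e$ as $\mathrm{id}+\Delta_e$ and expand again. Terms with two or more factors $\Delta$ total $O(\eta^2)$. In a term with one factor, the ideal circuit has one wire replaced by $\Delta_e$, or one gate replaced by $\mathcal D\Delta_g\mathcal E$. Both maps have traceless range. An ideal gate has a left inverse, so replacing it in this way amounts to following it by a traceless fault. These terms vanish by Eq. (S2), which proves the claim.

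For a wire $e$ of $\mathsf C_{m+1}$, define
$$\mathcal E'_e=T_{\mathrm{Out}_e}\mathcal E\mathcal J,\qquad\mathcal D'_e=\mathcal R\mathcal D\,T_{\mathrm{In}_e}.$$
If $e$ is an output, let $\mathcal D_e'$ be any channel. Equation (S5) for $\mathrm{In}_e\mathrm{Out}_e$ gives $\mathcal D'_e\mathcal E'_e=\mathrm{id}+O(\eta^2)$.

Write $M=\mathrm{Mid}_h$. By (F1), $\bar M=\mathcal J\bar h\mathcal R$, and so
$$T_h-\mathcal E'\bar h\mathcal D'=T_{\mathrm{Out}}\,(T_M-\mathcal E\bar M\mathcal D)\,T_{\mathrm{In}}.$$
The middle factor is $O(\eta)$. By Eq. (S4), we may replace both outer factors by $\mathcal E\mathcal J\mathcal R\mathcal D$ at a cost $O(\eta^2)$. The result contains the factor $\mathcal R\mathcal D(T_M-\mathcal E\bar M\mathcal D)\mathcal E\mathcal J$, which is $O(\eta^2)$ by the two forms of Eq. (S5). This completes the induction. $\blacksquare$

A *cluster* of $\mathsf C_m$ is one gate, or two gates joined by a wire. In the second case one of the gates acts on a single qubit, so no directed path leaves the cluster and returns to it. The physical gates of a cluster can therefore be executed consecutively.

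For an operator $O$ on the output bundles and environments of a cluster $Y$, let $\Psi[O,Y]$ be the output vector with $O$ inserted just after $Y$. Let $\Psi$ be the output with no insertion. The next lemma is the central step.

**Lemma S5.** *Assume Eq. (S3). Let $Y$ be a cluster of $\mathsf C_m$ with no exposed gate, and let $O$ be Hermitian. Then there is a cluster $X$ of $\mathsf C_{m+1}$, whose gadgets contain $Y$, such that*
$$\Psi[O,Y]=\Psi[A,X]+\Psi[O',X].$$
*Here $A$ and $O'$ are Hermitian, $A$ acts only on the environment $\mathsf E_X$ of $X$, and*
$$\|A\|\le\|O\|,\qquad\|O'\|\le c_2\sqrt{\eta_m}\,\|O\|.$$

**Proof.** If $Y$ meets $\mathrm{Out}_e$ or $\mathrm{In}_e$ for some wire $e$, let $X$ consist of the two ends of $e$. Both ends exist because $Y$ has no exposed gate. Otherwise $Y$ lies in one piece $\mathrm{Mid}_h$, and we take $X=\{h\}$. The Mid pieces separate different wires, so in both cases $Y$ avoids the In and Out pieces on the boundary of $X$.

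Write the isometry of $X$ as $V=V_2V_1$, cut just after $Y$.

*Step 1: the outgoing bundles forget the insertion.* Let $\Delta$ be a linear map with traceless range, acting on the output bundles and environments of $Y$. We claim that
$$\big\|\operatorname{tr}_{\mathsf E_X}V_2\,\Delta(V_1\,\cdot\,V_1^\dagger)\,V_2^\dagger\big\|\le C\eta_m\|\Delta\|.\tag{S6}$$

Replace every gate outside $Y$ by its factorized form in Eq. (S3). Then replace each adjacent product $\mathcal D_e\mathcal E_e$ by the identity. The total cost is at most $C\eta_m\|\Delta\|$. Between the outer channels $\mathcal D$ and $\mathcal E$, what remains is the ideal circuit of the gadgets, with $Y$ replaced by a map with traceless range.

This equals the ideal $Y$ followed by a traceless fault. If $Y$ ends with a one-qubit unitary that follows a larger gate, we conjugate the fault back through that unitary. The fault now acts on the outputs of a single gate.

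The piece containing that gate receives encoded inputs, and each of its outgoing blocks next meets a faultless EC. The piece is thus sandwiched between $\mathcal J$ and $\mathcal R$, and the whole map vanishes by Eq. (S2). This proves Eq. (S6).

*Step 2: the environment absorbs the insertion.* Suppose first that $O$ is both Hermitian and unitary. Put $V_O=V_2OV_1$. Introduce a control qubit, which is not part of the environment, and define
$$Y_1=V\otimes|0\rangle\langle0|+V_O\otimes|1\rangle\langle1|,\qquad Y_2=V_O\otimes|0\rangle\langle0|+V\otimes|1\rangle\langle1|.$$
The difference of the channels dilated by $Y_1$ and $Y_2$ has four blocks with respect to the control. Up to sign, each block is the map in Eq. (S6), with $\Delta(\rho)=O\rho O-\rho$ or $\Delta(\rho)=O\rho-\rho O$. The two channels are therefore $C\eta_m$-close.

Apply Fact 1. Its first inequality with the control in $|0\rangle$, and its second with the control in $|1\rangle$, give
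$$\|\Gamma V-V_O\|\le C\sqrt{\eta_m},\qquad\|\Gamma^\dagger V-V_O\|\le C\sqrt{\eta_m}.$$
So $A=(\Gamma+\Gamma^\dagger)/2$ is a Hermitian contraction on $\mathsf E_X$ with $\|AV-V_O\|\le C\sqrt{\eta_m}$.

Every Hermitian contraction is a convex combination of Hermitian unitaries. For general Hermitian $O$ we thus obtain a Hermitian $A$ with $\|A\|\le\|O\|$ and
$$\|V_2OV_1-AV\|\le C\sqrt{\eta_m}\,\|O\|.$$

*Step 3: the remainder.* Put $D=V_2OV_2^\dagger-A$ and $\Pi=VV^\dagger$, and define
$$O'=D\Pi+\Pi D-\Pi D\Pi.$$
This operator is Hermitian and acts on the output bundles and environments of $X$. It satisfies $O'V=DV=V_2OV_1-AV$ and $\|O'\|\le2\|DV\|$. Hence $V_2OV_1=(A+O')V$ exactly. This identity holds on all inputs of $X$, so it can be substituted into the full circuit. $\blacksquare$

Iterating Lemma S5 gives the response formula. Enlarge $c_1$ if necessary so that $c_1\ge c_2^2$.

**Proposition S6.** *Suppose $\|T_g-\bar g\|\le1/(4c_1)$ for all $g\in\mathsf C_0$. For any Hermitian $O$ on the outputs and environment of a gate $g\in\mathsf C_0$,*
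$$\Psi[O,g]=\sum_{m\ge0}A_m\Psi,\qquad\|A_m\|\le2^{1-2^m}\|O\|.\tag{S7}$$
*Each $A_m$ is Hermitian and supported within distance $Cw(2b)^m$ of $g$.*

**Proof.** Lemma S4 with $\eta_0=1/(4c_1)$ gives $\eta_m=c_1^{-1}4^{-2^m}$. Hence $c_2\sqrt{\eta_m}\le2^{-2^m}$.

Start from $Y=\{g\}$ and apply Lemma S5 repeatedly to the remainder. The operator reaching level $m$ has norm at most $2^{1-2^m}\|O\|$, and its cluster lies within distance $Cb^m$ of $g$.

The part absorbed at that step acts on the environment of a cluster of level $m+1$. Conjugating it by all later blocks turns it into an operator $A_m$ on the output with the same norm. By Lemma S2(ii), the support of $A_m$ lies within distance $Cb^{m+1}w_{m+1}\le Cw(2b)^m$ of $g$.

The iteration stops when the cluster contains an exposed gate, which happens by level $K$. Its other gate, if any, is either exposed or an identity gate at the end of a Mid piece. So every wire leaving the cluster is an output or enters an exposed gate. We conjugate the whole remaining operator by the later blocks, and Lemma S2(ii) again bounds its support. $\blacksquare$

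We can now prove the two theorems.

**Theorem 1.** *For each $d\ge2$ there is $\epsilon_0>0$ such that the following holds for every liquid $\psi_L$ and every sufficiently large power of two $w$. The circuit $\mathbf U^*$ has local depth $O(w^p)$ and $O(w^p)$ qubits per site. If each of its blocks is replaced by a unitary at distance at most $\epsilon\le\epsilon_0$, then*
$$\mathbf U|\mathbf 0\rangle=W(\psi_L\otimes|\mathbf 0\rangle),$$
*where $W$ is a quasi-local evolution of strength at most $Ce^{-c\sqrt w}+C_w\epsilon$. The constants $\alpha,p,C,c$ are independent of $L$ and $w$, and $C_w$ is independent of $L$.*

**Proof.** Each gate of $\mathsf C_0$ consists of boundedly many blocks. Therefore $V_g=e^{-iK_g}V_g^*$, where $V_g^*$ is the reference isometry and $K_g$ is Hermitian on its outputs and environment, with $\|K_g\|\le C\epsilon$.

Interpolate by $V_g(\tau)=e^{-i\tau K_g}V_g^*$. For a suitable $\epsilon_0$ depending only on $d$, Proposition S6 applies at every $\tau\in[0,1]$. The output then satisfies
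$$i\,\partial_\tau\Psi(\tau)=\sum_g\Psi(\tau)[K_g,g]=\sum_{g,m}A_{g,m}(\tau)\,\Psi(\tau).\tag{S8}$$

At fixed $L$, the tuples $(A_{g,m})$ with the norms and supports of Proposition S6 form a compact set. Equation (S8) is continuous in $\tau$ and in the tuple, and it has a solution in this set for every $\tau$. By Filippov's selection lemma [32], the solution can be chosen measurable in $\tau$.

So $\Psi(1)$ is obtained from $\Psi(0)$ by the evolution generated by $\sum_{g,m}A_{g,m}$. There are $O(w^p)$ gates per site, and the strength of this evolution is at most
$$Cw^p\epsilon\sum_m2^{1-2^m}\exp\!\big[(Cw(2b)^m)^\alpha\big]=C_w\epsilon.$$
The series converges because $(2b)^\alpha<2$. Composing with the evolution of Lemma S3 proves the theorem. $\blacksquare$

Choosing $w=O(\log^2(1/\delta))$ gives the version in the main text. The proof uses nothing about $\mathsf E_g$ at level zero except its location. It therefore also applies when $\mathsf E_g$ includes the dilation of a weak noise channel.

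**Theorem 2.** *Let the liquid $\psi_L$ lie in the ground space of a finite-range Hamiltonian $H_L$ with bounded terms. Assume that this space has energy width $o(1)$ and is separated from the rest of the spectrum by at least $\Delta\in(0,1]$. Assume also that its projector $\Pi$ satisfies*
$$\|\Pi O\Pi-\langle O\rangle\Pi\|=o(1)\|O\|$$
*uniformly over operators on balls of any fixed radius. Let $H=H_L+\sum_{\rm anc}|1\rangle\langle1|$, and use the ensemble of the main text. Then Eq. (3) holds for $w$ large enough, $\epsilon$ small enough in terms of $w$, and all large $L$.*

**Proof.** Fix the angles and write $\Psi=W(\psi_L\otimes|\mathbf 0\rangle)$, where $W$ has strength $s$. Put $H'=WHW^\dagger$. For $\sigma=X,Y,Z$ on the chosen qubit, let $\Psi_\sigma$ be the output with $\theta_\sigma$ shifted by $\pi/2$. Up to a phase, this is the output with $\sigma$ inserted.

The number $|\langle\Psi|\Psi_\sigma\rangle|$ is the absolute value of $\langle\sigma\rangle$ in an intermediate state. The three intermediate states differ by $O(\epsilon)$, so the three squared overlaps sum to at most $1+O(\epsilon)$. Choose $\sigma$ with $|\langle\Psi|\Psi_\sigma\rangle|^2\le2/5$.

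Conjugate the insertion to the end of the gate of $\mathsf C_0$ that contains the block. Proposition S6 then gives $\Psi_\sigma=-iA\Psi$ with $A=\sum_mA_m$. The operator $W^\dagger AW$ has tails independent of $L$. By local indistinguishability, the weight of $\Psi_\sigma$ in the ground space of $H'$ is at most $2/5+o(1)$. For large $L$ we conclude that
$$\langle H'\rangle_{\Psi_\sigma}-\langle H'\rangle_\Psi\ge\Delta/2.\tag{S9}$$

We next replace $H'$ by $H$. For a fixed Hermitian $O$, the expectation $\langle O\rangle$ is a sinusoid in $2\theta_\sigma$ plus a constant. Proposition S6 holds while $\theta_\sigma$ ranges over an interval whose length depends only on $d$. On that interval the derivative equals $i\langle[A,O]\rangle$, and only those $A_m$ whose balls meet the support of $O$ contribute. A bound on the derivative over a fixed interval bounds the amplitude of a sinusoid. Hence
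$$|\langle O\rangle_{\Psi_\sigma}-\langle O\rangle_\Psi|\le C\|O\|\sum_{m:\ \text{ball }m\text{ meets }O}2^{-2^m}.$$

The terms of $H$ at one site have total norm $O(w^p)$. By the Lieb–Robinson bounds, $H'-H$ is a sum of terms of radius $r$ and norm at most $Csw^pe^{-cr^\alpha}$ at each site. Summing the last inequality over these terms bounds the change of $\langle H'-H\rangle$ by $Csw^{p+d}$.

By Theorem 1, $s\le Ce^{-c\sqrt w}+C_w\epsilon$. Taking $w$ large and then $\epsilon$ small makes this change at most $\Delta/4$. With Eq. (S9), the cost $\mathcal C$ has amplitude at least $\Delta/8$ as a function of $\theta_\sigma$.

Let $a_\sigma$ denote the amplitude in each of the three angles. We have shown that $\sum_\sigma a_\sigma^2\ge\Delta^2/64$ at every point of the ensemble. Conditioned on the other angles,
$$\partial_\sigma\mathcal C=2a_\sigma\sin(2\theta_\sigma+\varphi)$$
for some phase $\varphi$. The functions $\sin2\theta_\sigma$ and $\cos2\theta_\sigma$ are uncorrelated on $[-\epsilon,\epsilon]$, and each has variance at least $c\epsilon^4$. The conditional variance is thus at least $ca_\sigma^2\epsilon^4$ for every $\varphi$. The total variance is at least the mean conditional variance, and summing over $\sigma$ gives Eq. (3). $\blacksquare$
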